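# A Short Proof of the Lovász-Simonovits Theorem for Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamal and Bagchi proved a Lovász-Simonovits theorem for the averaging diffusion on a finite, connected, unweighted hypergraph. It bounds the Lovász-Simonovits curve at each hinge point by the midpoint of a chord of the previous curve, and the width of the chord is set by the conductance. We prove this theorem in a few lines, with the same hypotheses and the same constant. The proof uses two elementary facts: the $j$ largest numbers in a list sum to at least $j$ times its mean, and the curve is concave. The same argument allows a cut hyperedge to count as the size of its smaller side instead of as 1. We also derive the resulting convergence bound in full.

## 1 INTRODUCTION

A local clustering algorithm looks for a set of low conductance near a given seed vertex. A standard method is to diffuse probability mass from the seed, sort the vertices by mass per unit degree, and examine the prefixes of this order, which are called sweep cuts [1, 11]. The analysis rests on an inequality of Lovász and Simonovits [7, 8], which says that the mass must spread out unless some sweep cut has low conductance.

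Kamal and Bagchi [4] carried this method over to hypergraphs. In their averaging diffusion, a walker picks a uniformly random hyperedge containing its current vertex and moves to a uniformly random vertex of that hyperedge. Their main theorem [4, Theorem 4.3] is the Lovász-Simonovits inequality for this walk. It is not a special case of the classical inequality, which assumes that the walker stays put with probability at least $1/2$. When all hyperedges have size $r$, that probability is $1/r$.

The proof in [4] takes about three pages. It splits the vertices into copies and follows the heaviest copies forward through one step of the diffusion. The averaging is divided into three phases. One lemma bounds the mass that each hyperedge carries across the cut, and another converts the total into increments of the curve. An exchange argument then accounts for the copies that change sides when the list is sorted again.

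None of these steps is needed. We fix the sweep cut $S$ obtained *after* the step. Each hyperedge $e$ delivers to $S$ exactly $|e\cap S|$ times its average value. If $e$ is cut, then $|e\cap S|-1$ and $|e\cap S|+1$ both lie between $0$ and $|e|$, so we can select that many of the largest values in $e$. The two selections give the two ends of the chord.

The paper contains the following.

- A self-contained proof of [4, Theorem 4.3] for all hyperedge sizes and all initial distributions (Theorem 4.2). This is our main contribution.
- The standard deduction of the convergence bound [4, Theorem 4.4], whose proof is omitted in [4] (Theorem 4.3).
- A strengthening of both statements in which a cut hyperedge counts as the size of its smaller side (Proposition 4.4).

We do not revisit the PageRank algorithm of [4] or its guarantees.

## 2 RELATED WORK

*The inequality for lazy walks.* The curve and the chord inequality are due to Lovász and Simonovits [7, 8]; see [10] for an exposition. Our plan is also theirs: fix the set after the step, write its mass as the mean of two sums, bound each sum by the old curve, and use concavity. On graphs, the two sums can be taken over the directed edges with both ends in $S$ and over those with at least one end in $S$, as in Andersen, Chung and Lang [1]. Our selections reduce to these when every hyperedge has size 2. What we add is the selection rule for larger hyperedges. The induction that proves Theorem 4.3 is the classical one.

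*Walks that are not lazy.* Montenegro [9] treats such walks through a modified conductance, and Chan, Kwok and Lau [3] through a combinatorial analogue of the spectral gap. To use either theory here, one would still have to compare its parameter with hypergraph conductance. We use neither.

*Diffusions on hypergraphs.* Kamal and Bagchi trace the averaging diffusion to Banerjee [2] and Spiro [12]. Lovász-Simonovits curves had been applied earlier to non-linear hypergraph PageRank [6, 13]. A later paper of Kamal and Bagchi [5] develops a spectral approach through Cheeger inequalities. The only earlier proof we know of the chord inequality for the averaging diffusion is the one in [4]. From it we keep the device of making one copy of a vertex for each incident hyperedge.

## 3 PRELIMINARIES

### 3.1 Definitions

Throughout, $H=(V,E)$ is a finite, connected, unweighted hypergraph with $n\ge 2$ vertices. Hyperedges are non-empty subsets of $V$, and size 1 is allowed. The degree $d(v)\ge 1$ counts the hyperedges containing $v$. For $S\subseteq V$, put $\mathrm{vol}(S)=\sum_{v\in S}d(v)$, and let $\Delta=\mathrm{vol}(V)$. Counting incident vertex-hyperedge pairs in two ways gives

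$$\mathrm{vol}(S)=\sum_{e\in E}|e\cap S|. \tag{1}$$

The boundary $\partial(S)$ is the set of hyperedges that meet both $S$ and $V\setminus S$. For $\emptyset\subsetneq S\subsetneq V$, the conductance of $S$ is

$$\phi(S)=\frac{|\partial(S)|}{\min\{\mathrm{vol}(S),\,\Delta-\mathrm{vol}(S)\}},$$

and $\phi_H$ is the minimum of $\phi(S)$ over these sets. Applying (1) to $S$ and to its complement shows that $\phi(S)\le 1$.

### 3.2 The averaging diffusion

Let $\xi^{(0)}$ be any probability distribution on $V$. For $k\ge 0$, define

$$f^{(k)}(v)=\frac{\xi^{(k)}(v)}{d(v)},\qquad \mathrm{avg}^{(k)}(e)=\frac1{|e|}\sum_{v\in e}f^{(k)}(v),\qquad \xi^{(k+1)}(v)=\sum_{e\ni v}\mathrm{avg}^{(k)}(e).$$

Summing the last formula over $v\in S$ gives

$$\xi^{(k+1)}(S)=\sum_{e\in E}|e\cap S|\;\mathrm{avg}^{(k)}(e). \tag{2}$$

The case $S=V$ shows that the total mass remains 1.

## 4 RAPID CONVERGENCE OF THE AVERAGING DIFFUSION

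### 4.1 Terminology and the curve

The *table at step $k$* has one row for each hyperedge $e$, and this row lists the values $f^{(k)}(v)$ for $v\in e$. Thus row $e$ has $|e|$ entries and mean $\mathrm{avg}^{(k)}(e)$. Each vertex $v$ supplies $d(v)$ entries, so there are $\Delta$ entries and their sum is 1. The entries correspond to the duplicate vertices of [4].

**Definition 4.1.** For an integer $0\le j\le\Delta$, let $I^{(k)}(j)$ be the sum of the $j$ largest entries of the table at step $k$. The *Lovász-Simonovits curve* $I^{(k)}:[0,\Delta]\to[0,1]$ interpolates these values linearly.

The successive slopes of the curve are the entries in non-increasing order, so the curve is concave.

Sort the vertices by non-increasing $f^{(k)}$, breaking ties arbitrarily. The non-empty proper prefixes of this order are the *sweep cuts at step $k$*. Their volumes are the *hinge points* of $I^{(k)}$, and they divide $[0,\Delta]$ into intervals on which $I^{(k)}$ is linear. A sweep cut $S$ supplies the $\mathrm{vol}(S)$ largest entries of the table, so

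$$I^{(k)}(\mathrm{vol}(S))=\xi^{(k)}(S). \tag{3}$$

### 4.2 The chord inequality and convergence

**Theorem 4.2 (Lovász-Simonovits theorem for hypergraphs).** *Let $k\ge1$, let $S$ be a sweep cut at step $k$, and put $x=\mathrm{vol}(S)$ and $y=\min\{x,\Delta-x\}$. For every $\phi$ with $0\le\phi\le\phi(S)$,*

$$I^{(k)}(x)\le\frac12\Big(I^{(k-1)}(x-\phi y)+I^{(k-1)}(x+\phi y)\Big). \tag{4}$$

*In particular, (4) holds with $\phi=\phi_H$ at every hinge point $x$ of $I^{(k)}$.*

The last sentence is [4, Theorem 4.3]. Iterating (4) gives the next result.

**Theorem 4.3.** *Let $k\ge1$, and suppose that $0\le\phi\le\phi(S)$ for every sweep cut $S$ at steps $1,\dots,k$. Then, for all real $x\in[0,\Delta]$,*

$$0\le I^{(k)}(x)-\frac x\Delta\le\min\big\{\sqrt x,\sqrt{\Delta-x}\big\}\Big(1-\frac{\phi^2}8\Big)^k.$$

The choice $\phi=\phi_H$ always satisfies the hypothesis and gives [4, Theorem 4.4].

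Conductance charges 1 for a cut hyperedge, however it is split. The linear splitting penalty, which is known from the star expansion (see [14]), charges the size of the smaller side. The corresponding conductance is

$$\phi^*(S)=\frac{\sum_{e\in E}\min\{|e\cap S|,\,|e\setminus S|\}}{\min\{\mathrm{vol}(S),\,\Delta-\mathrm{vol}(S)\}}.$$

Every cut hyperedge contributes at least 1 to the numerator, so $\phi^*(S)\ge\phi(S)$. By (1), $\phi^*(S)\le1$.

**Proposition 4.4.** *Theorems 4.2 and 4.3 remain true when $\phi(S)$ is replaced by $\phi^*(S)$ in their hypotheses.*

The gain can be large. If $V$ is the only hyperedge, then $\phi_H=1/\lfloor n/2\rfloor$, whereas $\phi^*(S)=1$ for every non-empty proper $S$.

All three statements are proved in Section 5.

## 5 PROOFS

**Proof of Theorem 4.2.** Write $I=I^{(k-1)}$ and $\mathrm{avg}=\mathrm{avg}^{(k-1)}$. Put $s_e=|e\cap S|$, and let $c_e=1$ if $e\in\partial(S)$ and $c_e=0$ otherwise. A boundary hyperedge has a vertex on each side of the cut, and $|\partial(S)|=\phi(S)\,y$. Hence

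$$0\le s_e\pm c_e\le|e|\quad\text{for all } e,\qquad\qquad b:=\sum_e c_e\ge\phi y. \tag{5}$$

Fix a sign. From each row $e$ of the table at step $k-1$, select the $s_e\pm c_e$ largest entries. Being the largest in their row, they sum to at least $(s_e\pm c_e)\,\mathrm{avg}(e)$. By (1), we have selected $x\pm b$ entries in all, so their total is at most $I(x\pm b)$. Therefore

$$\sum_e (s_e\pm c_e)\,\mathrm{avg}(e)\le I(x\pm b).$$

Take the mean of these two inequalities. By (3) and (2),

$$I^{(k)}(x)=\sum_e s_e\,\mathrm{avg}(e)\le\frac{I(x-b)+I(x+b)}2\le\frac{I(x-\phi y)+I(x+\phi y)}2.$$

The last step holds because $t\mapsto I(x-t)+I(x+t)$ is even and concave, and hence non-increasing on $[0,b]$. $\square$

**Proof of Theorem 4.3.** The lower bound holds because $I^{(k)}$ is concave, with $I^{(k)}(0)=0$ and $I^{(k)}(\Delta)=1$.

For the upper bound, put $\rho=1-\phi^2/8$ and $h(x)=\min\{\sqrt x,\sqrt{\Delta-x}\}$. We show by induction on $l=0,\dots,k$ that

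$$I^{(l)}(x)\le \frac x\Delta+\rho^{\,l}h(x)\qquad\text{for all }x\in[0,\Delta]. \tag{6}$$

The two sides agree at $0$ and $\Delta$. The right side is concave, and the left side is linear on each interval cut out by its hinge points. It therefore suffices to check (6) at a hinge point $x$ of $I^{(l)}$. Let $y=\min\{x,\Delta-x\}$, so that $h(x)=\sqrt y\ge1$.

For $l=0$, we have $I^{(0)}(x)\le1\le h(x)$. For $l\ge1$, Theorem 4.2 and the induction hypothesis give

$$I^{(l)}(x)-\frac x\Delta\le\rho^{\,l-1}\,\frac{h(x-\phi y)+h(x+\phi y)}2\le\rho^{\,l-1}\sqrt y\cdot\frac{\sqrt{1-\phi}+\sqrt{1+\phi}}2.$$

The second inequality uses $h(z)\le\sqrt z$ if $y=x$, and $h(z)\le\sqrt{\Delta-z}$ otherwise. The last factor is at most $\rho$, since its square is

$$\frac{1+\sqrt{1-\phi^2}}2\le1-\frac{\phi^2}4\le\rho^2.$$

This proves (6). $\square$

**Proof of Proposition 4.4.** The proof of Theorem 4.2 needs only that the $c_e$ are integers satisfying (5). When $\phi\le\phi^*(S)$, the choice $c_e=\min\{s_e,|e|-s_e\}$ satisfies (5). The proof of Theorem 4.3 uses its hypothesis only through (4) and $0\le\phi\le1$, so it is unchanged. $\square$

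## 6 CONCLUSION

The Lovász-Simonovits theorem for the averaging diffusion follows from selecting one entry fewer, and then one entry more, in every cut hyperedge. The classical proof relies on laziness to make its two sums admissible. Here it is enough that a cut hyperedge has a vertex on each side. When it has several on each side, the same selection gives a wider chord.
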